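# Data-centric Attacks on Learned Cardinality Estimators: Beyond the $1-\kappa$ Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2025) model the worst data drift for a learned cardinality estimator as an optimization problem: insert or delete at most $K$ tuples so as to maximize the total Qerror of a stale oracle. They prove that the problem is NP-hard and give a $(1-\kappa)$-approximation for its delete-only version, where $\kappa$ is the curvature of the deletion objective.

We give a deterministic polynomial-time algorithm for the full problem, with both insertions and deletions, whose ratio is an explicit function
$$\rho(\kappa,W)\ \ge\ \max\left\{\frac{2(1-\kappa)}{2-\kappa},\ \sqrt{\frac{1-\kappa}{1+W}}\right\}.$$
Here $W$ is the largest number of result rows that one tuple contributes to one query. The guarantee holds both for the total Qerror and for its increase over the unattacked value.

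Assuming the Small-Set Expansion Hypothesis, it is NP-hard to beat $\rho(\kappa,W)$ for the increase, for every rational $\kappa\in(0,1)$ and every $W$. Under the same hypothesis, $2(1-\kappa)/(2-\kappa)$ is the threshold for the total Qerror when $W$ is unrestricted. If also $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the exponent $1/2$ is optimal for the total Qerror when $W=1$.

## 1 Introduction

A query optimizer chooses plans using estimates of query cardinalities. A learned estimator is trained on one state of the database and used on a later one, so its accuracy depends on how far the data have drifted. Li et al. [1] ask how much damage $K$ tuple updates can cause. They replace the unknown estimator by an oracle that is exact on the training state, and maximize the total Qerror of that oracle over a workload. They call this the optimal *Data-centric Algorithmic Complexity Attack* (DACA) problem.

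Li et al. prove that optimal DACA is NP-hard. Their approximation theorem [1, Theorem 4.3] states that greedy deletion achieves the ratio $1-\kappa$ when only deletions are allowed. This matches the guarantee of Bai and Bilmes [2] for monotone supermodular functions of curvature $\kappa$. We know of no better curvature guarantee for DACA.

Improving this theorem raises three challenges. (1) **The curvature barrier.** For general supermodular functions given by a value oracle, the ratio $1-\kappa$ cannot be improved [2]. A better bound must use the particular form of the Qerror. (2) **Mixed updates.** Insertions and deletions cancel within a query, so the full objective is not monotone. The corollaries in [1] allow both operations only under extra assumptions, and in general greedy has no guarantee in terms of $\kappa$ (Example 4.4). (3) **The limit of approximation.** NP-hardness does not say which ratios are attainable.

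**Contributions:** Let $W$ be the largest joint weight of a tuple in a query (§2.1), and define
$$\rho(\kappa,W)=\max_{r\in\{1,2,\dots\}}\ \frac{2}{\,1+(r-1)W+\dfrac{1+W}{(1+rW)(1-\kappa)}\,}.\tag{1}$$

C1: **A Better Ratio for the Full Problem.** We give an unconditional $\rho(\kappa,W)$-approximation for DACA with insertions and deletions, and also for delete-only DACA (Theorem 4.5). It applies to the total Qerror and to the *gain*, which is the increase in total Qerror. For all weights, $\rho\ge 2(1-\kappa)/(2-\kappa)$, which exceeds $1-\kappa$ whenever $\kappa>0$.

C2: **A Square-Root Guarantee for Bounded Weights.** The same ratio is at least $\sqrt{(1-\kappa)/(1+W)}$ (Proposition 2.1). For example, single-table queries have $W=1$. If $1-\kappa=10^{-6}$, their guarantee rises from $10^{-6}$ to more than $1/1415$.

C3: **The Exact Threshold.** Assume the Small-Set Expansion Hypothesis (SSEH). For every rational $\kappa\in(0,1)$, every $W$ and every $\varepsilon>0$, approximating the gain with ratio $\rho(\kappa,W)+\varepsilon$ is NP-hard. With unrestricted weights, so is approximating the total Qerror with ratio $2(1-\kappa)/(2-\kappa)+\varepsilon$ (Theorem 3.2).

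C4: **Intractability without Joins.** Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Even for $W=1$, no polynomial-time algorithm approximates the total Qerror with ratio $(1-\kappa)^{1/2-\varepsilon}$, or with ratio $M^{-1+\varepsilon}$ for $M$ queries (Theorem 3.3).

Like the theorems of [1], all of these results concern the oracle objective. We report no experiments on trained models.

## 2 Preliminaries

We recall the model of [1] in §2.1 and §2.2, and discuss curvature in §2.3.

### 2.1 Queries and Joint Weights

The attacked relation $R$ has $N$ tuples, and the workload has $M$ queries. The **joint weight** $w_{tj}$ is the number of result rows that tuple $t$ contributes to query $j$. It is an integer in $\{0,\dots,W\}$. Query $j$ has cardinality $C_j=\sum_t w_{tj}$, and we write $D_j=C_j+1$. Tuples whose weights are all zero are discarded.

Every such weight matrix comes from a database. Let a second relation hold $w_{tj}$ rows labeled $(t,j)$, and let query $j$ join it with $R$ and filter on $j$. For constant $W$, this database has polynomial size. For $W=1$, a single table with one Boolean column per query suffices.

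### 2.2 Threat Model

**Adversary's Capacity:** An attack is a vector $\beta\in\{-1,0,1,2,\dots\}^R$ with $\sum_t|\beta_t|\le K$. The value $-1$ deletes a tuple, and a value $k>0$ inserts $k$ copies of it. A delete-only attack is identified with its set $X\subseteq R$ of deleted tuples.

**Adversary's Goal:** Put $\phi(x)=\max\{x,1/x\}$ for $x>0$. The total Qerror and the gain of an attack are
$$Q(\beta)=\sum_{j=1}^M\phi\Big(1+\frac{\sum_t\beta_tw_{tj}}{D_j}\Big),\qquad G(\beta)=Q(\beta)-M .$$
Optimal DACA [1, Eq. 3] is the problem of maximizing $Q$. Every query contributes a nonnegative amount to $G$. For a delete-only attack, query $j$ contributes
$$G_j(X)=\frac{w_j(X)}{D_j-w_j(X)},\qquad\text{where } w_j(X)=\sum_{t\in X}w_{tj}.$$
The function $\phi$ is convex, and
$$\phi(x+y)\le\phi(x)+y\qquad(y\ge0).\tag{2}$$

**Attack Evaluation Metric:** An algorithm has ratio $\alpha\le1$ if its value is always at least $\alpha$ times the optimum. A ratio for $G$ implies the same ratio for $Q$.

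### 2.3 Curvature

Define
$$a_{tj}=\frac{w_{tj}}{D_j-w_{tj}},\qquad b_{tj}=\frac{D_jw_{tj}}{1+w_{tj}},\qquad h_{tj}=\frac{w_{tj}}{D_j},$$
and let $a_t,b_t,h_t$ be their sums over $j$. Then $a_t$ is the marginal gain of deleting $t$ first, and $b_t$ is the marginal gain of deleting $t$ after all other tuples. By (2), inserting a copy of $t$ adds at most $h_t\le a_t$ to any attack.

The curvature in [1] is defined from the deletion objective by
$$1-\kappa=\min_{t\in R}\ \min_{A,B\subseteq R-t}\frac{Q(A+t)-Q(A)}{Q(B+t)-Q(B)}.$$
Since $1/x$ is convex, marginal gains grow with the deleted set. The inner minimum is therefore attained at $A=\emptyset$ and $B=R-t$, so
$$\Gamma:=\frac1{1-\kappa}=\max_t\frac{b_t}{a_t}.$$
We use this same $\kappa$ for the full problem.

For an integer $r\ge1$, we write throughout
$$p=1+(r-1)W,\qquad q=p+W,\qquad \Lambda_r=\frac p2+\frac{(1+W)\Gamma}{2q}.$$
Then $\Lambda_r\ge1$, and (1) says that $\rho(\kappa,W)=1/\min_r\Lambda_r$.

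**Proposition 2.1.** *We have $\rho(\kappa,W)\ge 2(1-\kappa)/(2-\kappa)$ and $\rho(\kappa,W)\ge\sqrt{(1-\kappa)/(1+W)}$.*

*Proof.* The first bound follows from $\Lambda_1=(1+\Gamma)/2$. For the second, let $x\ge1$ solve $x(x+W)=(1+W)\Gamma$, and choose $r$ with $p\le x\le q$. From $(x-p)(x-q)\le0$ we get
$$(1+W)\Gamma=x^2+Wx\le 2qx-pq.$$
Hence $\Lambda_r\le x\le\sqrt{(1+W)\Gamma}$. ∎

## 3 Limits of Black-Box Attacks

We state the hardness assumption in §3.1. We treat fixed curvature in §3.2, and unit weights with unrestricted curvature in §3.3.

### 3.1 Small-Set Expansion

Represent a regular weighted graph on a set $V$ of $n$ vertices by its symmetric stochastic matrix $P$. For $S\subseteq V$, put $e(S)=\mathbf 1_S^{\mathsf T}P\mathbf 1_S$. The following hypothesis is due to Raghavendra and Steurer [4]. We use the form in [6, Conjecture 2].

**Small-Set Expansion Hypothesis:** For every $\eta>0$ there is $\delta>0$ such that, with $\nu=\delta n$, it is NP-hard to distinguish the following cases.

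- YES: some set $S$ of $\nu$ vertices has $e(S)\ge(1-\eta)\nu$.
- NO: every set $S$ of $\nu$ vertices has $e(S)\le\eta\nu$.

We may assume that $n$ is large, and in particular that $\nu\ge2$. We may also assume that $dP$ is an integer matrix for $d=n^2$. To arrange this, round the off-diagonal entries down to multiples of $1/d$ and move the lost mass to the diagonal. This changes $e(S)$ by at most $|S|/n$, which is absorbed by starting from $\eta/2$. Each vertex now has a list of $d$ neighbors, counted with multiplicity.

**Lemma 3.1.** *Let $m\ge1$. In the NO case, every $T\subseteq V$ with $|T|\le m\nu$ satisfies $\|P\mathbf 1_T\|_2^2\le2(m+1)^3\eta\nu$.*

The proof is in Appendix A.

### 3.2 Intractability at Fixed Curvature

**Theorem 3.2.** *Assume SSEH. Fix a rational $\kappa\in(0,1)$ and $\varepsilon>0$. The following hold for both full and delete-only DACA, on instances with curvature exactly $\kappa$ and all weights in $\{0,W\}$.*

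*(a) For every integer $W\ge1$, approximating the gain with ratio $\rho(\kappa,W)+\varepsilon$ is NP-hard.*

*(b) For every sufficiently large constant $W$, approximating the total Qerror with ratio $2(1-\kappa)/(2-\kappa)+\varepsilon$ is NP-hard.*

*Proof.* Choose $r\ge1$ such that
$$pq\le(1+W)\Gamma\le q(q+W).\tag{3}$$
This is possible because these intervals cover $[1+W,\infty)$ as $r$ varies. Put $m=r+1$.

**Blocks.** A *block* on $m$ tuples consists of $\lambda$ copies of the query involving all $m$ tuples, and $\lambda'$ copies of each of the $m$ queries that omit one tuple. All nonzero weights equal $W$. Queries of the first kind have $D_j=q+W$, and those of the second kind have $D_j=q$. For each of its tuples $t$, the block contributes the following amounts to $a_t$, $b_t$ and $\sum_jw_{tj}$:
$$\bar a=W\Big(\frac\lambda q+\frac{r\lambda'}p\Big),\qquad \bar b=\frac{W\big(\lambda(q+W)+r\lambda'q\big)}{1+W},\qquad \bar c=W(\lambda+r\lambda').$$

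The expression $\bar b-\Gamma\bar a$ is a rational linear form in $(\lambda,\lambda')$. By (3), its coefficient on $\lambda$ is nonnegative and its coefficient on $\lambda'$ is nonpositive. We can therefore fix nonnegative integers $\lambda,\lambda'$, not both zero, with $\bar b=\Gamma\bar a$. Since $p+q+W=2q$,
$$\bar c=\frac p2\,\bar a+\frac{1+W}{2q}\,\bar b=\Lambda_r\bar a .$$
Deleting one tuple of a block gains $\bar a$ in that block. Deleting all $m$ tuples gains $m\bar c$, and no deletion gains more.

**The instance.** Let $R=V\times\{1,\dots,m\}$, $K=m\nu$ and $\Delta=d^m$. For each center $c\in V$ and each of the $\Delta$ sequences $(v_1,\dots,v_m)$ from its neighbor list, place a block on the tuples $(v_1,1),\dots,(v_m,m)$.

By regularity, each tuple lies in exactly $\Delta$ blocks. Thus $a_t=\Delta\bar a$ and $b_t=\Delta\bar b$ for all $t$, and the curvature is exactly $\kappa$. The instance has polynomial size because $m,\lambda,\lambda'$ and $W$ are constants.

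**YES case.** Delete $S\times\{1,\dots,m\}$, and let $f=P\mathbf 1_S$. The number of fully deleted blocks is
$$\Delta\sum_{c\in V}f(c)^m\ \ge\ \Delta\sum_{c\in S}\big(1-m(1-f(c))\big)\ \ge\ (1-m\eta)\Delta\nu .$$
So this delete-only attack has
$$G\ge(1-m\eta)\,K\Delta\bar c.\tag{4}$$

**NO case.** Take any attack. Let $X$ be its deleted set, and let $T$ be the projection of $X$ to $V$, so that $|T|\le m\nu$.

First consider the deletions alone. Blocks with exactly one deleted tuple gain at most $|X|\Delta\bar a$ in total. By Lemma 3.1, the number of blocks with two or more deleted tuples is at most
$$\binom m2\Delta\,\|P\mathbf 1_T\|_2^2\le(m+1)^5\eta\,\Delta\nu ,$$
and each of them gains at most $m\bar c$. By (2), the insertions then add at most $(K-|X|)\Delta\bar a$. Therefore
$$G\le\Big(\frac1{\Lambda_r}+(m+1)^5\eta\Big)K\Delta\bar c.\tag{5}$$
Since $1/\Lambda_r\le\rho(\kappa,W)$, (4) and (5) prove (a) when $\eta$ is small enough.

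**Total Qerror.** If $W\ge\Gamma$, then (3) holds with $r=1$. In that case $m=2$ and $1/\Lambda_1=2(1-\kappa)/(2-\kappa)$, neither of which depends on $W$. The number of queries is
$$M=n\Delta(\lambda+2\lambda')\le\frac{2n\Delta\bar c}{W}=\frac{K\Delta\bar c}{\delta W}.$$
Choose $\eta$ small in terms of $\varepsilon$, then take $\delta$ from SSEH, and finally take $W\ge\max\{\Gamma,1/(\delta\eta)\}$. Passing from $G$ to $Q=G+M$ preserves (4) and adds at most $\eta$ to the bracket in (5). This proves (b). ∎

### 3.3 Intractability with Unit Weights

For small $W$, Theorem 3.2 concerns only the gain. The next theorem shows that the exponent in Proposition 2.1 cannot be improved for the total Qerror either.

**Theorem 3.3.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\varepsilon\in(0,1/2)$. On instances with $W=1$, no polynomial-time algorithm approximates the total Qerror with any of the ratios*
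$$(1-\kappa)^{1/2-\varepsilon},\qquad M^{-1+\varepsilon},\qquad N^{-1+\varepsilon}.$$
*This holds for both full and delete-only DACA.*

The proof is a reduction from Maximum Balanced Biclique and appears in Appendix B.

## 4 Improved Attack Deployment

This section uses no complexity assumption. We bound the objective by linear functions in §4.1, give the algorithm in §4.2, and prove its ratio in §4.3.

### 4.1 Analysis of the Objective Function

Fix any integer $r\ge1$. Assign to each tuple and query the *charge*
$$u_{tj}=\frac p2\,a_{tj}+\frac{1+W}{2q}\,b_{tj}.$$
Since $b_t\le\Gamma a_t$, the charges of a tuple satisfy
$$\sum_ju_{tj}\le\Lambda_ra_t.\tag{6}$$
Suppose $w=w_{tj}\ge1$, and put $s=D_j-w\ge1$. The identity $(1+W)(s+w)=(s+W)(1+w)+(s-1)(W-w)$ gives
$$\frac{2u_{tj}}{w}=\frac ps+\frac{(1+W)(s+w)}{q(1+w)}=\frac ps+\frac{s+W}q+\frac{(s-1)(W-w)}{q(1+w)}.\tag{7}$$
All three terms on the right are nonnegative.

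The charge of a tuple can be much smaller than its largest marginal gain. Nevertheless, the charges together pay for every set of deletions.

**Theorem 4.1.** *For every query $j$ and every $X\subseteq R$,*
$$\sum_{t\in X}a_{tj}\ \le\ G_j(X)\ \le\ \sum_{t\in X}u_{tj}.$$

*Proof.* The lower bound holds because $D_j-w_j(X)\le D_j-w_{tj}$ for $t\in X$.

For the upper bound, ignore the tuples of weight zero in query $j$. Write $w_t=w_{tj}$ and
$$s_t=D_j-w_t=1+\sum_{v\ne t}w_v.$$

*Case 1: some tuple of the query survives.* Then $D_j-w_j(X)\ge2$, so $G_j(X)\le w_j(X)/2$. On the right of (7), the first term is at least $1$ if $s\le p$, and the second is at least $1$ if $s\ge p$. Hence $u_{tj}\ge w_t/2$ for every $t$, and the bound follows.

*Case 2: every tuple of the query is deleted.* Then $G_j(X)=\sum_tw_t$. Put $\theta_t=w_t(W-w_t)\ge0$. By (7) and $2q-W=p+q$,
$$2q\,(u_{tj}-w_t)=\frac{w_t}{s_t}(s_t-p)(s_t-q)+\frac{(s_t-1)\theta_t}{1+w_t}.\tag{8}$$
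We show that the right side has a nonnegative sum over $t$.

Fix $t$. Let $Z$ be a sum of independent Bernoulli variables with means $w_v/W$, one for each $v\ne t$. Then
$$W\,\mathbb EZ=s_t-1,\qquad W^2\operatorname{Var}Z=\sum_{v\ne t}\theta_v.$$
Since $Z$ is an integer, $(Z-r+1)(Z-r)\ge0$. Taking expectations and multiplying by $W^2$ gives
$$(s_t-p)(s_t-q)\ge-\sum_{v\ne t}\theta_v .$$
Now use $s_t\ge1+w_v$ for $t\ne v$, and $\sum_{t\ne v}w_t=s_v-1$. We obtain
$$\sum_t\frac{w_t}{s_t}(s_t-p)(s_t-q)\ \ge\ -\sum_v\theta_v\sum_{t\ne v}\frac{w_t}{s_t}\ \ge\ -\sum_v\frac{(s_v-1)\theta_v}{1+w_v}.$$
Summing (8) therefore gives $\sum_tu_{tj}\ge\sum_tw_t$. ∎

We now add insertions. For $v\in R$ and $X\subseteq R-v$ with $|X|\le K$, let $(X,v)$ be the attack that deletes $X$ and inserts $K-|X|$ copies of $v$. We call $v$ its *pivot*.

**Lemma 4.2.** *Some optimal attack is either delete-only or of the form $(X,v)$ with $K-|X|\ge2$.*

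*Proof.* Fix the deleted set $X$ of an optimal attack. The objective is convex in the insertion vector on the simplex
$$\Big\{y\in\mathbb R_{\ge0}^{R\setminus X}:\ \sum_ty_t\le K-|X|\Big\}.$$
Its maximum is attained at a vertex, and the vertices are integral. So we may assume that the attack inserts nothing or has the form $(X,v)$.

Suppose that it inserts exactly one copy of $v$. For a query $j$, put $x=1-w_j(X)/D_j\le1$ and $h=h_{vj}$. Then $0\le h<x$, and
$$\phi(x+h)\le\frac1x+h\le\frac1{x-h}=\phi(x-h).$$
Thus deleting $v$ is at least as good as inserting the copy, and the resulting attack is delete-only. ∎

A query that involves the pivot can still lose more rows than it receives. The next lemma bounds the error made by treating its Qerror as linear. It relies on there being at least two inserted copies.

**Lemma 4.3.** *Let $v\notin X$, $w_{vj}\ge1$ and $k\ge2$. Put $x=1+(kw_{vj}-w_j(X))/D_j$. Then*
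$$0\le\phi(x)-x\le\sum_{t\in X}(u_{tj}-a_{tj}).$$

*Proof.* The lower bound is immediate. For the upper bound, define
$$\chi(w)=\frac w4+\frac{w}{2(1+w)}.$$
We first show that $u_{tj}-a_{tj}\ge\chi(w_{tj})$ for every $t\in X$. This is trivial if $w_{tj}=0$. Otherwise put $w=w_{tj}$ and $s=D_j-w\ge1+w_{vj}\ge2$. By (7), the claim is equivalent to
$$\frac{p-2}s+\frac{(1+W)(s+w)}{q(1+w)}\ \ge\ \frac12+\frac1{1+w}.\tag{9}$$

If $r=1$, the left side equals $1-\frac1s+\frac{s-1}{1+w}$, and (9) follows from $s\ge2$.

If $r\ge2$, then $p\ge2$, and the left side is at least $\frac{p-2}s+\frac{s+W}q$. This sum is at least $1$:

- If $s\le p-2$, its first term is at least $1$.
- If $s\ge p$, its second term is at least $1$.
- If $s=p-1$, it equals $2-1/s-1/q\ge1$.

The right side of (9) is at most $1$, so (9) holds.

Put $y=w_j(X)$. The function $\chi$ is concave with $\chi(0)=0$, and hence subadditive. Therefore
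$$\sum_{t\in X}(u_{tj}-a_{tj})\ge\chi(y)=\frac y4+\frac12-\frac1{2(y+1)}\ge0 .$$
If $x\ge1$, then $\phi(x)-x=0$ and we are done. Otherwise let $z=xD_j=D_j-y+kw_{vj}$. We have $D_j\ge y+2$, $z\ge4$ and $0<D_j-z\le y-2$. Hence
$$\phi(x)-x=(D_j-z)\Big(\frac1z+\frac1{D_j}\Big)\le(y-2)\Big(\frac14+\frac1{y+2}\Big)=\frac y4+\frac12-\frac4{y+2}\le\chi(y).\qquad∎$$

### 4.2 Attack Strategy Generation

The full problem needs a different algorithm from the greedy one.

**Example 4.4.** Take one tuple with weight $1$ in one query, so that $\kappa=0$. Deleting the tuple gives Qerror $2$, and inserting one copy gives $3/2$. The greedy algorithm of [1] deletes the tuple and then has no move left. Inserting $K$ copies gives $1+K/2$, so the greedy ratio tends to $0$ as $K$ grows.

Our algorithm tries each pivot $v$. It treats the queries that involve $v$ as overestimated, and all others as underestimated. Accordingly, it gives the deletion of $t$ the score
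$$\ell^v_t=\sum_{j:\,w_{vj}=0}a_{tj}-\sum_{j:\,w_{vj}>0}h_{tj}.$$

> **Algorithm 1: Pivot attack.**
>
> **Input:** joint weights $(w_{tj})$ and budget $K$.
>
> 1. Let $X_0$ consist of the $\min\{K,N\}$ tuples with the largest $a_t$. Record the delete-only attack $X_0$.
> 2. For each $v\in R$:
>    - Find the tuples $t\ne v$ with $\ell^v_t>h_v$.
>    - Let $X_v$ consist of the $K$ of them with the largest scores, or all of them if there are fewer than $K$.
>    - Record the attack $(X_v,v)$.
> 3. Return the recorded attack with the largest total Qerror.

With linear-time selection, each recorded attack takes $O(NM)$ arithmetic operations to build and evaluate. The total is $O(N^2M)$ operations on rationals of polynomial bit length. For delete-only DACA, we run Step 1 alone, at cost $O(NM)$.

### 4.3 Analysis of the Attack Strategy

**Theorem 4.5 (Main theorem).** *On every DACA instance with curvature $\kappa$ and joint weights at most $W$, Algorithm 1 returns an attack $\hat\beta$ such that every feasible attack $\beta$ satisfies*
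$$G(\hat\beta)\ge\rho(\kappa,W)\,G(\beta)\qquad\text{and}\qquad Q(\hat\beta)\ge\rho(\kappa,W)\,Q(\beta).$$
*Step 1 alone has the same guarantees for delete-only DACA.*

*Proof.* Choose $r$ to minimize $\Lambda_r$. It suffices to prove the claims for $G$.

**Delete-only attacks.** Let $|X|\le K$. The choice of $X_0$ and the lower bound in Theorem 4.1 give
$$\sum_{t\in X}a_t\le\sum_{t\in X_0}a_t\le G(X_0)\le G(\hat\beta).\tag{10}$$
The upper bound in Theorem 4.1, together with (6), gives
$$G(X)\le\Lambda_r\sum_{t\in X}a_t\le\Lambda_rG(X_0).$$
This settles delete-only DACA. It also settles the full problem whenever some optimal attack is delete-only.

**Mixed attacks.** For a feasible attack $(X,v)$, define
$$L_v(X)=(K-|X|)h_v+\sum_{t\in X}\ell^v_t=Kh_v+\sum_{t\in X}(\ell^v_t-h_v).$$
The set $X_v$ maximizes $L_v$ over all $X\subseteq R-v$ with $|X|\le K$. We compare $G(X,v)$ with $L_v(X)$ query by query.

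- If $w_{vj}=0$, query $j$ contributes $G_j(X)$ to the former and $\sum_{t\in X}a_{tj}$ to the latter.
- If $w_{vj}>0$, it contributes $\phi(x)-1$ to the former and $x-1$ to the latter, where $x=1+\big((K-|X|)w_{vj}-w_j(X)\big)/D_j$.

By Theorem 4.1 and $\phi(x)\ge x$, we have $G(X,v)\ge L_v(X)$ for every feasible $X$. Applying this to $X_v$ gives
$$L_v(X)\le L_v(X_v)\le G(X_v,v)\le G(\hat\beta).\tag{11}$$

By Lemma 4.2, it remains to consider an optimal attack $(X,v)$ with $K-|X|\ge2$. For every query, the two contributions above differ by at most $\sum_{t\in X}(u_{tj}-a_{tj})$. This follows from Theorem 4.1 when $w_{vj}=0$, and from Lemma 4.3 when $w_{vj}>0$. Summing over $j$ and using (6), (10) and (11), we get
$$G(X,v)\le L_v(X)+(\Lambda_r-1)\sum_{t\in X}a_t\le G(\hat\beta)+(\Lambda_r-1)G(\hat\beta)=\Lambda_rG(\hat\beta).\qquad∎$$

**Corollary 1.** *For delete-only DACA, repeatedly deleting a tuple of largest marginal gain also has ratio $\rho(\kappa,W)$.*

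*Proof.* At step $i$, one of the $i$ tuples with the largest $a_t$ is still present. Its marginal gain is at least its value $a_t$. The final gain is therefore at least $\sum_{t\in X_0}a_t$, which is all that the delete-only argument needs. ∎

**Corollary 2.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$, and fix a rational $\kappa\in(0,1)$. With weights at most $W$, the best polynomial-time constant ratio for the gain is exactly $\rho(\kappa,W)$. With unrestricted weights, the best such ratio is exactly $2(1-\kappa)/(2-\kappa)$, for both the gain and the total Qerror. These statements hold for full and delete-only DACA.*

*Proof.* Combine Theorem 4.5, Proposition 2.1 and Theorem 3.2, recalling that a ratio for $G$ implies the same ratio for $Q$. ∎

## 5 Related Work

**Attacks on Learned Database Components:** PACE [7] poisons the training queries of query-driven estimators. Kornaropoulos et al. [11] study poisoning of learned indexes, and Sato et al. [12] analyze optimal attacks on the underlying regression problem. The closest work is that of Li et al. [1]. The DACA model, the supermodularity of deletions, the linearity of insertions and the connection to dense subgraphs are all theirs. Their first corollary assumes that the direction of each query's error is known in advance. Algorithm 1 builds on that viewpoint and shows that trying $N+1$ assignments of directions is enough for the ratio $\rho$.

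**Optimization with Curvature:** Sviridenko, Vondrák and Ward [3] obtain the ratio $1-c$ for monotone functions of curvature $c$. Bai and Bilmes [2] treat supermodular curvature and prove a matching oracle lower bound. They also use modular lower bounds such as the one in Step 1. Our improvement comes from the upper bounds in Theorem 4.1 and Lemma 4.3, which are specific to the Qerror. Chen et al. [8] give ratios in terms of the ground-set size for sums of supermodular functions of bounded arity. Those bounds are incomparable with ours, since a DACA query may involve any number of tuples.

**Hardness of Dense Subgraph Problems:** SSEH was introduced in [4] and developed in [5]. Sampling several neighbors of a common center, as we do in Theorem 3.2, is a standard device in reductions from it [5, 6]. Ghoshal and Lee [9] use SSEH to obtain tight bounds for densest subhypergraph in terms of the relative budget. Theorem 3.3 rests on Manurangsi's biclique theorem [6] and on the standard correspondence between bicliques and hyperedges that avoid a vertex set. Rashkovits [10] recently derived constant-factor NP-hardness for Densest $k$-Subgraph, conditional on statements in a preprint on sparsest cut. That result does not give a threshold in terms of curvature.

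## 6 Conclusion

The full DACA problem has a polynomial-time $\rho(\kappa,W)$-approximation. This improves the delete-only ratio $1-\kappa$ for every $\kappa>0$, and replaces it by a ratio of order $\sqrt{1-\kappa}$ when the weights are bounded. Under SSEH, the ratio is the threshold for the gain at every rational curvature and every weight bound. Its limit for large weights is the threshold for the total Qerror.

Two questions remain open. The first is whether these thresholds follow from $\mathrm P\ne\mathrm{NP}$ alone. The second is the exact threshold for the total Qerror at a fixed $W$, where our conditional hardness result determines only the exponent of $1-\kappa$.

## Appendix A: Proof of Lemma 3.1

We first show that every set $U$ with $|U|\le(m+1)\nu$ satisfies
$$e(U)\le2(m+1)^2\eta\nu.\tag{12}$$
If $|U|\le\nu$, extend $U$ to a set of size $\nu$ and use the NO condition. Otherwise, choose a uniformly random $\nu$-subset $S\subseteq U$. It contains any given one or two vertices of $U$ with probability at least
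$$\frac{\nu(\nu-1)}{|U|(|U|-1)}\ge\frac1{2(m+1)^2}.$$
Thus $\eta\nu\ge\mathbb E\,e(S)\ge e(U)/(2(m+1)^2)$, which proves (12).

Now let $f=P\mathbf 1_T$. Then $0\le f\le1$ and $\sum_cf(c)=|T|\le m\nu$. Let $B$ consist of $\nu$ vertices with the largest values of $f$, and put
$$\sigma=\sum_{c\in B}f(c)\le e(B\cup T).$$
Outside $B$ we have $f\le\sigma/\nu$. Applying (12) to $B\cup T$ gives
$$\|f\|_2^2\le\sigma+\frac\sigma\nu\,|T|\le(m+1)\sigma\le2(m+1)^3\eta\nu.\qquad∎$$

## Appendix B: Proof of Theorem 3.3

We use the following result of Manurangsi [6, Theorem 3]. Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then for every $\gamma>0$, no polynomial-time algorithm finds, in every $n$-vertex bipartite graph, a balanced complete bipartite subgraph whose size is within a factor $n^{1-\gamma}$ of the maximum.

Suppose a polynomial-time algorithm achieves one of the ratios in Theorem 3.3. Take a bipartite graph with $n$ vertices and at least one edge. We may assume that $n$ is large. Put
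$$\gamma=\varepsilon/4,\qquad k=\lceil n^{1-\gamma}\rceil,\qquad g=\lceil n^\gamma\rceil.$$

**The instance.** Add isolated vertices so that the two sides $A$ and $B$ have sizes $n$ and $2n$. At least one vertex of $A$ and at least $n$ vertices of $B$ are then isolated. The tuples are the vertices of $B$. Each $j\in A$ is a query that returns its non-neighbors in $B$, each with weight $1$. The budget is $K=2n-k$.

We have $M=n$, $N=2n$ and $n\le C_j\le2n$. Whenever $w_{tj}=1$,
$$\frac{b_{tj}}{a_{tj}}=\frac{C_j(C_j+1)}2\le3n^2,$$
so $\Gamma\le3n^2$. Each of the three ratios is therefore at least $n^{-1+\varepsilon}/2$.

**A large biclique gives a large Qerror.** Suppose the graph has a biclique with $k$ vertices on each side. Delete every tuple outside it. This empties $k$ queries, each of which then has Qerror greater than $n$. The optimum is thus at least $n^{2-\gamma}$, and the algorithm returns an attack with
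$$Q\ge n^{1+3\gamma}/2.\tag{13}$$

**Extracting a biclique.** At least $k$ tuples survive the returned attack. Among them, choose $L=\lfloor k/g\rfloor=\Omega(n^{1-2\gamma})$ disjoint groups of size $g$. Say that a query *misses* a group if it returns no tuple of that group. Equivalently, its vertex is adjacent to every vertex of the group.

Suppose each group is missed by fewer than $g$ queries. Then at most $2g$ queries miss half or more of the groups, and every other query keeps at least $L/2$ tuples. The deletions alone therefore give total Qerror at most $(2n+1)(2g+2n/L)$. Every tuple has $h_t\le n/(n+1)$, so by (2) the insertions add at most $2n$. Hence $Q=O(n^{1+2\gamma})$, which contradicts (13).

So some group has at least $g$ common neighbors. Checking the groups finds a biclique with $g$ vertices on each side in polynomial time.

**The resulting algorithm.** On an arbitrary input graph, run this procedure. Output the biclique if one is found, and a single edge otherwise. If the optimum has at least $k$ vertices per side, the approximation factor is at most $n/g\le n^{1-\gamma}$. If it has fewer, the factor is at most $k-1<n^{1-\gamma}$. This contradicts Manurangsi's theorem. ∎
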